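# FALSE STOPS IN THE COMPUTATION OF THE LEAST NORM SOLUTION OF A LINEAR PROGRAM WITH A RANDOM OBJECTIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The least 2-norm solution of a linear program also solves its quadratic perturbation when the parameter $\varepsilon$ is small. The perturbed solutions for two values $\varepsilon$ and $\theta\varepsilon$, $0<\theta<1$, may nevertheless agree at a nonoptimal point. We ask how many such false stops a random objective produces. For every polyhedron containing the origin and every rotation invariant density of the objective, their expected number is at most $\theta/(1-\theta)$. The constant is best possible in each dimension $n\ge2$. For a Gaussian perturbation of the objective of any solvable linear program, the bound gains one factor, which depends only on the noise level, the initial parameter and the norm of the unperturbed solution. We also treat tests with a tolerance. Comparing the two solutions in distance can underestimate the error by an arbitrary factor with probability at least $1/13$, however small $\theta$ is. Comparing their squared norms bounds the error on every compact convex set under Gaussian noise, except with probability $O(\theta)$; here the constant involves the Gaussian width.

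AMS Subject Classifications: 90C05, 90C20, 90C31, 60D05

Key Words: Linear programming, Least norm solution, Stopping rules, Smoothed analysis

## SIGNIFICANCE AND EXPLANATION

It is tempting to reduce a perturbation until the answer no longer changes. This rule can give a wrong answer. For a linear program with a Gaussian objective we bound the risk, and the bound involves neither the number of variables and constraints nor any condition number.

## 1. INTRODUCTION

We consider the problem

$$\text{Max } c^Tx\quad\text{s.t. } x\in X \tag{1}$$

and, for $\varepsilon>0$, its perturbation

$$\text{Min } \frac{\varepsilon}{2}\|x\|^2-c^Tx\quad\text{s.t. } x\in X, \tag{2}$$

whose solution is denoted by $x(\varepsilon,c)$. If $X$ is a polyhedron and (1) is solvable, then $x(\varepsilon,c)$ is the least 2-norm solution of (1) for all $\varepsilon$ below a threshold $\varepsilon^*$ [1], [2].

Since $\varepsilon^*$ is unknown, one would like to fix $\theta\in(0,1)$ and stop when

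$$x(\varepsilon,c)=x(\theta\varepsilon,c). \tag{3}$$

Lucidi [3] pointed out that (3) does not imply optimality. He supplemented it with a condition on the multipliers of the two problems. That condition is always sufficient, and it is necessary when the active constraints at the least norm solution are linearly independent. He refined it in [4]. We ask how often the test (3), used alone, gives a wrong answer.

Later work has concentrated on estimating $\varepsilon^*$ in advance. González-Sanz and Nutz [5] express it, for a polytope, through the solution and all the vertices. Friedlander, Kubal, Plan and Scott [6] bound its distribution for a standard Gaussian objective, under conditions on the normal cones or in terms of their facets. Friedlander [7] treats 0/1 polytopes and Gaussian objectives with arbitrary mean. Such estimates must use the structure of $X$. Even for polygons in the unit disc, no fixed $\varepsilon$ lies below the threshold with probability bounded away from zero (see the remark after Corollary 1).

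The test (3) does have a guarantee that is uniform in $X$. Let $c$ be Gaussian with mean $\bar c$ and covariance $\sigma^2I$, and suppose that the linear program with objective $\bar c$ has a least norm solution $\bar x$. Our main result is that the expected number of nonoptimal points at which (3) holds for some $\varepsilon\le\varepsilon_0$ is at most

$$\frac{\theta}{1-\theta}\Big(1+\frac{\varepsilon_0\|\bar x\|}{\sigma\sqrt{2\pi}}\Big). \tag{4}$$

The polyhedron may be unbounded or degenerate. Optimality always refers to the realized objective $c$, not to $\bar c$.

The random model is that of smoothed analysis [8]. The use of translated normal cones follows [6] and [7]. The closest result in spirit is due to Bauer and Reiß [9]. They show that the quasi-optimality rule, which also compares successive regularized solutions, is rate optimal on average for spectral cut-off in linear inverse problems, under decay assumptions. We know of no earlier bound on the error probability of (3).

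Section 2 collects properties of problem (2). Section 3 gives an exact formula for the expected number of false stops, the bound (4), and a limit law showing that $\theta/(1-\theta)$ is sharp. Section 4 turns to algorithms and tolerances.

We use the following notation. The set $X\subset\mathbb R^n$ is always nonempty, closed and convex, $\|\cdot\|$ is the 2-norm, and $p_2(z,X)$ is the projection of $z$ on $X$. Thus $x(\varepsilon,c)=p_2(c/\varepsilon,X)$. When (1) is solvable, $x(0,c)$ is its least norm solution. The normal cone at $v\in X$ is

$$N(v)=\{y: y^T(x-v)\le0\ \text{ for all }x\in X\}.$$

We write $a_+=\max\{a,0\}$. The vector $g$ is standard Gaussian in $\mathbb R^n$, and $P$ and $E$ denote probability and expectation. Throughout, $\sigma>0$, $\varepsilon_0>0$ and $\theta\in(0,1)$.

## 2. PROPERTIES OF THE PERTURBED PROBLEM

A point $v\in X$ solves (1) if and only if $c\in N(v)$. For $\varepsilon>0$ we have

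$$x(\varepsilon,c)=v\iff c-\varepsilon v\in N(v). \tag{5}$$

We set $r(t,c)=c-t\,x(t,c)$ for $t>0$, and $r(0,c)=c$. The first proposition consists of standard facts on resolvents and Yosida approximations (see [10], and also [5, Lemma 2.2]). Short proofs are included.

**PROPOSITION 1.**

a) If (1) is solvable, then $x(t,c)\to x(0,c)$ as $t\to0^+$, and for $0\le s<t$

$$\|x(s,c)-x(t,c)\|^2\le\|x(s,c)\|^2-\|x(t,c)\|^2. \tag{6}$$

b) The map $r(t,\cdot)$ is nonexpansive. If (1) is solvable, then for $0\le s<t$

$$\|r(t,c)-r(s,c)\|\le(t-s)\|x(0,c)\|.$$

c) For each $t>0$ and almost every $c$, the map $x(\cdot,\cdot)$ is differentiable at $(t,c)$, its Jacobian $H$ with respect to $c$ is symmetric positive semidefinite, and

$$\partial_tx=-Hx. \tag{7}$$

**PROOF**

a) Write $x_t=x(t,c)$ and $d=x_s-x_t$. The optimality conditions give $(c-sx_s)^Td\ge0\ge(c-tx_t)^Td$. Hence $(t-s)x_t^Td\ge s\|d\|^2\ge0$, and (6) follows from $\|x_s\|^2-\|x_t\|^2=\|d\|^2+2x_t^Td$. In particular $\|x_t\|\le\|x_0\|$. Every limit point of $x_t$ as $t\to0^+$ solves (1) by (5), and therefore equals $x_0$.

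b) We have $r(t,c)=c-p_2(c,tX)$, and the identity minus a projection is nonexpansive. By (5), $r(t,c)=r(s,c-(t-s)x_t)$. Therefore

$$\|r(t,c)-r(s,c)\|\le(t-s)\|x_t\|\le(t-s)\|x_0\|.$$

c) The projection is Lipschitz and is the gradient of a convex function. It is thus differentiable almost everywhere, with a symmetric positive semidefinite Jacobian. By (5), $x(t+h,c+hx_t)=x_t$ for $h>-t$. Differentiation at $h=0$ gives (7). □

The next proposition bounds the growth of a Gaussian density when each objective is moved in the direction of its own optimal point.

**PROPOSITION 2.** Let $f$ be the density of $\bar c+\sigma g$. Assume that (1) is solvable for $\bar c$, and let $\bar x=x(0,\bar c)$. Then there is a function $F\ge0$ such that

$$f(y+hv)\le F(y)\quad\text{whenever } v\in X,\ y\in N(v),\ 0\le h\le\varepsilon_0, \tag{8}$$

$$\int_{\mathbb R^n}F(y)\,dy\le1+\frac{\varepsilon_0\|\bar x\|}{\sigma\sqrt{2\pi}}. \tag{9}$$

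**PROOF.** Let $\varphi$ be the density of $\sigma g$, and define

$$\gamma(h)=r(h,\bar c),\qquad F(y)=\max_{0\le h\le\varepsilon_0}\varphi(y-\gamma(h)).$$

If $y\in N(v)$, then (5) gives $r(h,y+hv)=y$. By Proposition 1 b),

$$\|y-\gamma(h)\|\le\|y+hv-\bar c\|.$$

Since $\varphi$ decreases with the norm of its argument, (8) follows.

Now take a partition $0=h_0<\dots<h_k=\varepsilon_0$. Put $\varphi_i=\varphi(\cdot-\gamma(h_i))$ and $d_i=\|\gamma(h_i)-\gamma(h_{i-1})\|$. Then

$$\max_i\varphi_i\le\varphi_0+\sum_{i=1}^k(\varphi_i-\varphi_{i-1})_+,$$

and

$$\int(\varphi_i-\varphi_{i-1})_+=P\big(|\sigma g_1|\le d_i/2\big)\le\frac{d_i}{\sigma\sqrt{2\pi}}.$$

Proposition 1 b) gives $\sum_i d_i\le\varepsilon_0\|\bar x\|$. Monotone convergence along dyadic partitions yields (9). □

**REMARK.** The last step is a Gaussian form of the classical bound for the volume of a tube around a curve [11], [12].

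## 3. FALSE STOPS OF LINEAR PROGRAMS

In this section $X$ is a polyhedron and $V$ is its set of vertices. We begin with the result on which the method rests.

**THEOREM 1.** If (1) is solvable, there is an $\varepsilon^*>0$ such that $x(\varepsilon,c)=x(0,c)$ for all $\varepsilon\in(0,\varepsilon^*]$.

**PROOF.** This is proved in [1] and [2].

We call $v\in X$ a *false stop* for $c$ if $v$ does not solve (1) and

$$x(\varepsilon,c)=x(\theta\varepsilon,c)=v\quad\text{for some }\varepsilon\in(0,\varepsilon_0].$$

The definition also applies when (1) is unbounded. Let $\nu(c)$ be the number of false stops. For $v\in V$ and $y\in N(v)$ we introduce

$$h_v(y)=\frac{1}{1-\theta}\sup\{\lambda\ge0: y+\lambda v\in N(v)\}\in[0,\infty].$$

**THEOREM 2.** Let $X$ be a nonempty polyhedron.

a) If $c$ has any probability density $f$, then

$$E\,\nu(c)=\frac{\theta}{1-\theta}\sum_{v\in V}\int_{\{y\in N(v):\ h_v(y)\le\varepsilon_0\}}f\big(y+h_v(y)v\big)\,dy. \tag{10}$$

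b) If $c=\bar c+\sigma g$, and (1) is solvable for $\bar c$ with least norm solution $\bar x$, then

$$E\,\nu(c)\le\frac{\theta}{1-\theta}\Big(1+\frac{\varepsilon_0\|\bar x\|}{\sigma\sqrt{2\pi}}\Big).$$

c) If $0\in X$ and $c$ has a rotation invariant density, then $E\,\nu(c)\le\theta/(1-\theta)$. This holds even when the restriction $\varepsilon\le\varepsilon_0$ is dropped from the definition of a false stop.

**PROOF**

a) Let $v$ be a false stop, and let $S$ be the subspace parallel to the smallest face containing $v$. By (5), both $c-\varepsilon v$ and $c-\theta\varepsilon v$ are orthogonal to $S$, and hence so is $c$. There are finitely many faces, so almost surely all false stops are vertices. It suffices to show that the probability that a given vertex $v$ is a false stop equals its term in (10).

If $v=0$, then $v$ is never a false stop by (5), and $h_v=\infty$. Both quantities vanish.

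Let $v\ne0$. We compute both quantities by integrating first along the lines parallel to $v$. Such a line meets $N(v)$ in a closed interval. If the interval is empty, or unbounded in the direction $v$, the line contributes to neither quantity. Otherwise let $z$ be its last point in the direction $v$, and put

$$J=\{\tau:z+\tau v\in N(v)\},\qquad T=\{h\in(0,\varepsilon_0]:-(1-\theta)h\in J\}.$$

Thus $J$ is an interval with maximum $0$. We write the points of the line as $c=z+\theta hv$, $h\in\mathbb R$, and claim that

$$v\text{ is a false stop for }z+\theta hv\iff h\in T. \tag{11}$$

By (5), the left side means that for some $\varepsilon\in(0,\varepsilon_0]$

$$\theta h-\theta\varepsilon\in J,\qquad\theta h-\varepsilon\in J,\qquad\theta h\notin J. \tag{12}$$

($\Longleftarrow$) If $h\in T$, then (12) holds with $\varepsilon=h$.

($\Longrightarrow$) The first relation in (12) gives $h\le\varepsilon$. The first and third give $h>0$. Hence

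$$\theta h-\varepsilon\le-(1-\theta)h<0,$$

and the second relation implies $h\in T$.

By (11), the line contributes to the probability of a false stop the amount

$$\theta\|v\|\int_Tf(z+\theta hv)\,dh. \tag{13}$$

On the other hand, the points $y\ne z$ of the line that belong to the domain of integration in (10) are exactly

$$y=z-(1-\theta)hv,\qquad h\in T.$$

For these points $h_v(y)=h$ and $y+h_v(y)v=z+\theta hv$. The line therefore contributes to the integral in (10) the amount

$$(1-\theta)\|v\|\int_Tf(z+\theta hv)\,dh. \tag{14}$$

Comparing (13) with (14) and using Fubini's theorem, we obtain (10).

b) By (8), each integrand in (10) is at most $F(y)$. The cones $N(v)$, $v\in V$, overlap only in sets of measure zero. The sum in (10) is thus at most $\int F$, and (9) applies.

c) Apply b) with $\bar c=0$, so that $\bar x=0$, and let $\varepsilon_0\to\infty$. This proves the assertion for $c=\sigma g$. Without the restriction on $\varepsilon$, the number of false stops depends only on $c/\|c\|$. This vector is uniform on the sphere for every rotation invariant density. □

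**REMARK.** i) For Gaussian $c$, formula (10) shows that false stops have probability zero exactly when $v\in N(v)$ for all $v\in V$. Indeed, $h_v=\infty$ if $v\in N(v)$, and otherwise $h_v$ is finite and positively homogeneous. This is the "membership condition" of [6].

ii) The term containing $\bar x$ is needed. For $X=[1,2]$ and $\bar c=0$, the point $\bar x=1$ is a false stop exactly when $0<c\le\theta\varepsilon_0$. As $\theta\to0$, the probability of this event is asymptotic to $\theta\varepsilon_0/(\sigma\sqrt{2\pi})$. Since $\varepsilon_0/\sigma$ is arbitrary, the coefficient $1/\sqrt{2\pi}$ cannot be lowered.

The value $\theta/(1-\theta)$ is also the common limit for a large class of polytopes.

**COROLLARY 1.** Let $K\subset\mathbb R^n$ be a convex body with a unique outer unit normal at each boundary point. Assume that, for almost every $y$, the maximizer of $y^Tx$ on $K$ is not a multiple of $y$. Let the polytopes $X_k$ converge to $K$ in the Hausdorff distance, and let $\nu_k$ count their false stops. Then, for all $\bar c$, $\sigma$, $\varepsilon_0$ and $\theta$,

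$$\lim_{k\to\infty}E\,\nu_k(\bar c+\sigma g)=\frac{\theta}{1-\theta}.$$

In particular, the constant in Theorem 2 c) is best possible for every $\theta$ and every $n\ge2$.

**PROOF.** For almost every $y$, the maximizers $v_k$ of $y^Tx$ on $X_k$ and $v$ on $K$ are unique, and $v_k\to v$. Fix such a $y$ for which $v$ is not a multiple of $y$.

Suppose that $h_{v_k}(y)\ge h>0$ along a subsequence. Then $y+(1-\theta)hv_k$ is normal to $X_k$ at $v_k$. In the limit, $y+(1-\theta)hv$ is normal to $K$ at $v$, and so it is a multiple of $y$. This contradicts the choice of $y$. Hence $h_{v_k}(y)\to0$.

The normal cones of a polytope cover $\mathbb R^n$. The sum in (10) is therefore one integral over $\mathbb R^n$, whose integrand tends to $f(y)$ almost everywhere. If all $X_k$ lie in the ball $\|x\|\le\rho$, the integrand is bounded by the integrable function $\max\{f(y+z):\|z\|\le\varepsilon_0\rho\}$. Dominated convergence gives the limit.

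For the last assertion take $K=\{x:x^TD^{-1}x\le1\}$, where $D$ is positive definite and not a multiple of $I$. The maximizer is proportional to $Dy$, so the assumption holds. Moreover $0\in X_k$ for large $k$. □

**REMARK.** The same limiting argument, applied to $y-\varepsilon v_k$, shows that for these polytopes $P(x(\varepsilon,c)=x(0,c))\to0$ for each fixed $\varepsilon>0$. Theorem 2 thus covers families in which every value of $\varepsilon$ chosen in advance fails.

## 4. STOPPING RULES FOR LINEAR AND CONVEX PROGRAMMING

The first algorithm uses the parameter sequence of Algorithm I of [3], with (3) as its only test.

**ALGORITHM I**

Put $\varepsilon_i=\theta^i\varepsilon_0$. Compute $x(\varepsilon_i,c)$ for $i=0,1,\dots$, and return it at the first $i\ge1$ for which $x(\varepsilon_i,c)=x(\varepsilon_{i-1},c)$.

**PROPOSITION 3.** Let $X$ be a polyhedron. Algorithm I terminates whenever (1) is solvable. Under the assumptions of Theorem 2 b), the probability that it returns a point which is not the least norm solution of (1) is at most (4). Under those of Theorem 2 c), this probability is at most $\theta/(1-\theta)$.

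**PROOF.** Termination follows from Theorem 1. If the returned point solves (1), it is the least norm solution by (6). Otherwise it is a false stop, and $P(\nu\ge1)\le E\,\nu$. □

An iterative method such as SOR solves (2) only approximately, so a tolerance is required. The obvious choice is to replace (3) by $\|x(\theta\varepsilon,c)-x(\varepsilon,c)\|\le\delta$. For this test, no error bound proportional to $\delta$ holds with high probability uniformly in $X$.

**PROPOSITION 4.** Let $c=g$ in $\mathbb R^3$. For every $\theta\in(0,1)$, $\varepsilon>0$ and $L>0$, there are a polytope $X$ in the ball $\|x\|\le2$ and a $\delta>0$ such that, with probability at least $1/13$,

$$\|x(\theta\varepsilon,c)-x(\varepsilon,c)\|\le\delta\quad\text{and}\quad\|x(0,c)-x(\theta\varepsilon,c)\|\ge L\delta.$$

**PROOF.** Let $\Lambda=\{(i,j)\in\mathbb Z^2:i+j\text{ even}\}$. For a positive integer $k$ and $(i,j)\in\Lambda$ put

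$$a_{ij}=\Big(i,\ k^3j,\ -\frac{i^2+j^2}{2k}\Big)^T.$$

Let $e_1=(1,0,0)^T$, let $t\in\{0,\theta\varepsilon,\varepsilon\}$, and condition on $c_3>0$. Completing the square shows that $(c-te_1)^Ta_{ij}$ is maximized at the point $(i_t,j_t)$ of $\Lambda$ nearest to

$$(\xi_t,\zeta)=\Big(\frac{k(c_1-t)}{c_3},\ \frac{k^4c_2}{c_3}\Big).$$

This point is almost surely unique. We denote the corresponding $a_{ij}$ by $a(t)$.

Write $\zeta=l+u$, with $l$ an integer and $0\le u<1$. Let $m_t\in[0,1]$ be the distance from $\xi_t$ to $l+2\mathbb Z$. The nearest point lies in row $l$ or row $l+1$. The squared distances to these rows of $\Lambda$ are $m_t^2+u^2$ and $(1-m_t)^2+(1-u)^2$. Hence $j_t=l$ if $m_t+u<1$, and $j_t=l+1$ if $m_t+u>1$.

For $s\ne t$, the vector $(c_1-s,\ c_1-t,\ c_2)/c_3$ has a density. By the Riemann–Lebesgue lemma, $(\xi_s,\xi_t,\zeta)$ modulo 2 tends in law to the uniform distribution as $k\to\infty$. Thus $(m_s,m_t,u)$ becomes uniform on $[0,1]^3$, and

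$$P(j_s\ne j_t)\to\int_0^12u(1-u)\,du=\frac13.$$

Since all three indices belong to $\{l,l+1\}$,

$$2P(j_\varepsilon=j_{\theta\varepsilon}\ne j_0)=P(j_0\ne j_{\theta\varepsilon})+P(j_0\ne j_\varepsilon)-P(j_\varepsilon\ne j_{\theta\varepsilon})\to\frac13.$$

On the event $j_\varepsilon=j_{\theta\varepsilon}\ne j_0$ we have $\|a(0)-a(\theta\varepsilon)\|\ge k^3$. Because $|i_t-\xi_t|\le1$, we also have $\|a(\theta\varepsilon)-a(\varepsilon)\|\le C(c)k$, where $C(c)$ is finite and independent of $k$.

Removing the conditioning, the limiting probability of this event is $1/12$. We can therefore fix $k\ge L$ such that the event

$$c_3>0,\qquad\|a(\theta\varepsilon)-a(\varepsilon)\|\le k^2,\qquad\|a(0)-a(\theta\varepsilon)\|\ge k^3 \tag{15}$$

has probability greater than $1/13$.

Let $Q$ be the convex hull of the $a_{ij}$ with $|i|,|j|\le M$. For large $M$, the probability that (15) holds and all three $a(t)$ are among these points still exceeds $1/13$. On this event $c-te_1$ is almost surely interior to the normal cone of $Q$ at $a(t)$.

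Finally put $X=e_1+\mu Q$ and $\delta=\mu k^2$. For each such $c$, (5) gives $x(t,c)=e_1+\mu a(t)$ for the three values of $t$ once $\mu$ is small enough. A sufficiently small fixed $\mu>0$ thus gives the result. □

The remedy is to compare squared norms. This works on any compact convex set, including those for which no threshold $\varepsilon^*$ exists.

**ALGORITHM II**

Data: $\theta\in(0,1)$, $\varepsilon_0>0$, $\delta>0$.

Step 0: Set $i=0$.

Step 1: With $\varepsilon_i=\theta^i\varepsilon_0$, compute a point $z_i$ and an error bound $\eta_i\ge\|z_i-x(\varepsilon_i,c)\|$ such that $\eta_i(2\|z_i\|+\eta_i)\le\delta^2/5$.

Step 2: If $i\ge1$ and $\|z_i\|^2-\|z_{i-1}\|^2\le\delta^2/2$, return $z_i$. Otherwise increase $i$ by one and go to step 1.

For compact $X$ we use the Gaussian width of $X\cup\{0\}$,

$$W=E\max_{x\in X}(g^Tx)_+\le\sqrt n\,\max_{x\in X}\|x\|.$$

**THEOREM 3.** Assume that:

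a) $X$ is compact and convex.

b) $c=\bar c+\sigma g$, where $\bar c$ is arbitrary.

c) The numbers $\theta$, $\varepsilon_0$ and $\delta>0$ do not depend on $g$.

Then Algorithm II always terminates. Moreover, outside an event of probability at most

$$20\,\theta\Big(1+\frac{\varepsilon_0W}{\sigma}\Big), \tag{16}$$

the following statements hold.

i) For all $\varepsilon\in(0,\varepsilon_0]$,

$$\|x(\theta\varepsilon,c)\|^2-\|x(\varepsilon,c)\|^2\le\delta^2\ \Longrightarrow\ \|x(0,c)\|^2-\|x(\theta\varepsilon,c)\|^2\le\delta^2,$$

and in that case $\|x(0,c)-x(\theta\varepsilon,c)\|\le\delta$.

ii) The point returned by Algorithm II lies within $3\delta/2$ of $x(0,c)$.

**PROOF.** Write $x_t=x(t,c)$ and $q_t=\|x_t\|^2$, and let $H_t$ be the Jacobian of $x_t$ with respect to $c$. By Proposition 1 a), $q_t$ is nonincreasing and continuous on $[0,\infty)$.

Step 1 of the algorithm ensures that $|\,\|z_i\|^2-q_{\varepsilon_i}|\le\delta^2/5$ and $\eta_i\le\delta/2$. Since $q_{\varepsilon_i}-q_{\varepsilon_{i-1}}\to0$, the test at step 2 is eventually passed. When it is passed, $q_{\varepsilon_i}-q_{\varepsilon_{i-1}}\le\delta^2$. Hence ii) follows from i). The last assertion of i) follows from (6).

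It remains to bound the probability of the event

$$B=\{q_{\theta\varepsilon}-q_\varepsilon\le\delta^2<q_0-q_{\theta\varepsilon}\ \text{ for some }\varepsilon\in(0,\varepsilon_0]\}.$$

We may assume $\theta\le1/20$, since otherwise (16) exceeds one. With $\kappa=(\ln2)/\delta^2$, define for $0\le s<t$

$$\Phi(s,t)=\exp\big(-\kappa(q_s-q_t)\big)\in(0,1],\qquad\Psi(s,t)=E\,\Phi(s,t).$$

The function $\Psi$ is continuous. We first prove that

$$\partial_s\Psi+\frac32\,\partial_t\Psi\le\frac{3W}{2\sigma}\qquad(0<s<t). \tag{17}$$

Fix such a pair $(s,t)$. By Proposition 1 c), for almost every $c$,

$$\partial_s\Phi=2\kappa\Phi\,x_s^TH_sx_s,\qquad\partial_t\Phi=-2\kappa\Phi\,x_t^TH_tx_t,\qquad\nabla_c\Phi=2\kappa\Phi\,(H_tx_t-H_sx_s).$$

If $\rho=\max_{x\in X}\|x\|$, then $|q_t-q_{t'}|\le2\rho\|c\|\,|1/t-1/t'|$. Dominated convergence therefore shows that $\Psi$ is differentiable at $(s,t)$, and that its derivatives are the expectations of those of $\Phi$.

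Put $d=x_s-x_t$. The three formulas above give

$$\partial_s\Phi+\partial_t\Phi+x_s^T\nabla_c\Phi=2\kappa\Phi\,d^TH_tx_t. \tag{18}$$

Since $H_t$ is symmetric positive semidefinite,

$$2d^TH_tx_t\le x_t^TH_tx_t+\|d\|^2\operatorname{tr}H_t.$$

By (6) and the inequality $ze^{-z}\le e^{-1}$, we have $\kappa\Phi\|d\|^2\le e^{-1}$. The right side of (18) is thus at most $-\frac12\partial_t\Phi+e^{-1}\operatorname{tr}H_t$. Furthermore,

$$-x_s^T\nabla_c\Phi\le(1-\Phi)\operatorname{tr}H_s-x_s^T\nabla_c\Phi=\operatorname{div}_c\big((1-\Phi)x_s\big).$$

Combining these estimates, we obtain

$$\partial_s\Phi+\frac32\,\partial_t\Phi\le\operatorname{div}_c\big((1-\Phi)x_s+e^{-1}x_t\big).$$

The vector field on the right is bounded and Lipschitz in $c$. By Gaussian integration by parts, the expectation of its divergence equals

$$\frac1\sigma E\big[(1-\Phi)\,g^Tx_s+e^{-1}g^Tx_t\big]\le(1+e^{-1})\frac W\sigma\le\frac{3W}{2\sigma}.$$

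This proves (17).

Next put $G(t)=\Psi(0,t)$, a nonincreasing function with values in $[0,1]$. The segment from $(0,(1-3\theta)t)$ to $(2\theta t,t)$ has direction $(1,3/2)$. By (17) and the mean value theorem,

$$\Psi(2\theta t,t)\le G\big((1-3\theta)t\big)+\frac{3\theta tW}{\sigma}. \tag{19}$$

For $0<\alpha<\varepsilon_0$, a change of variable gives

$$\int_\alpha^{\varepsilon_0}\big[G((1-3\theta)t)-G(t)\big]\frac{dt}t\le\int_{(1-3\theta)\alpha}^{\alpha}G(t)\frac{dt}t\le\ln\frac1{1-3\theta}. \tag{20}$$

Consider the nonnegative random variable

$$Y=\int_0^{\varepsilon_0}\big[\Phi(2\theta t,t)-\Phi(0,t)\big]\frac{dt}t.$$

From (19) and (20), with $\alpha\to0$, we get

$$E\,Y\le\ln\frac1{1-3\theta}+\frac{3\theta\varepsilon_0W}{\sigma}. \tag{21}$$

Finally suppose that $B$ occurs, with parameter $\varepsilon$. For $t\in[\varepsilon/2,\varepsilon]$ we have $\theta\varepsilon\le2\theta t<t\le\varepsilon$. By monotonicity,

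$$q_{2\theta t}-q_t\le\delta^2<q_0-q_{2\theta t},$$

and so

$$\Phi(2\theta t,t)-\Phi(0,t)=\Phi(2\theta t,t)\big(1-\Phi(0,2\theta t)\big)\ge\frac14.$$

Thus $Y\ge(\ln2)/4>1/6$ on $B$, and $P(B)\le6\,E\,Y$. For $\theta\le1/20$ we have $-\ln(1-3\theta)\le3.3\,\theta$. The bound (16) now follows from (21). □

**REMARK.** The bound (16) does not depend on $\delta$. Unlike (4) it involves $W$, which cannot be replaced by the radius of $X$. To see this, take $X=\{x\ge0:\sum_jx_j\le1\}$, $c=g$, and a fixed $s>0$. The components of $x(s,c)$ are $(c_j-\lambda)_+/s$ for some $\lambda\ge0$. If one of them is at least $\eta>0$, then at most $2/\eta$ of the $c_j$ lie within $s\eta/2$ of their maximum. The probability of this tends to zero as $n\to\infty$, because the gap between the largest and the $k$-th largest of $n$ standard Gaussian variables tends to zero in probability for each fixed $k$. Hence $\|x(s,c)\|^2\le\max_jx_j(s,c)\to0$ in probability, whereas $\|x(0,c)\|=1$ with probability $1-2^{-n}$. For $\delta=1/2$ and any fixed $\theta$ and $\varepsilon_0$, statement i) therefore fails with probability tending to one.

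## REFERENCES

[1] O. L. MANGASARIAN, "Normal Solutions of Linear Programs", Mathematical Programming Study 22 (1984) pp. 206-216.

[2] O. L. MANGASARIAN and R. R. MEYER, "Nonlinear Perturbation of Linear Programs", SIAM J. Control and Optimization 17 (1979) pp. 745-752.

[3] S. LUCIDI, "A New Result in the Theory and Computation of the Least Norm Solution of a Linear Program", MRC Technical Summary Report 2910, University of Wisconsin-Madison (1986).

[4] S. LUCIDI, "A Finite Algorithm for the Least Two-Norm Solution of a Linear Program", Optimization 18 (1987) pp. 809-823.

[5] A. GONZÁLEZ-SANZ and M. NUTZ, "Quantitative Convergence of Quadratically Regularized Linear Programs", arXiv:2408.04088 (2024).

[6] M. P. FRIEDLANDER, S. KUBAL, Y. PLAN and M. S. SCOTT, "Average-Case Thresholds for Exact Regularization of Linear Programs", arXiv:2510.13083 (2025).

[7] M. P. FRIEDLANDER, "Smoothed Analysis of Stability Radii over 0/1 Polytopes", arXiv:2611.01584 (2026).

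[8] D. A. SPIELMAN and S.-H. TENG, "Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time", Journal of the ACM 51 (2004) pp. 385-463.

[9] F. BAUER and M. REISS, "Regularization Independent of the Noise Level: An Analysis of Quasi-Optimality", arXiv:0710.1045 (2007).

[10] H. BRÉZIS, "Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert", North-Holland, Amsterdam (1973).

[11] H. HOTELLING, "Tubes and Spheres in n-Spaces, and a Class of Statistical Problems", American Journal of Mathematics 61 (1939) pp. 440-460.

[12] D. Q. NAIMAN, "Conservative Confidence Bands in Curvilinear Regression", Annals of Statistics 14 (1986) pp. 896-906.
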